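# Back-Arcs Recourse in Robust Kidney Exchange with Cycles and Chains of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under back-arcs recourse, the surviving members of a planned cycle or chain of kidney transplants may be rematched among themselves. Suppose that cycles and chains have at most $k$ members and that at most $b$ vertices or arcs fail. Glorie, Carvalho, Constantino, Viana and Klimentova showed that, for $k=3$, the largest number of transplants that can be guaranteed is the rounded-up value of one mixed integer program (MIP). We remove the restriction on $k$. When transplants are counted, the worst additive error of their relaxation is exactly $\max_{1\le s\le k}(s-1)(k-s)/s$, so rounding is valid only for $k\le3$. For every $k$ and all nonnegative weights, we give an exact MIP of size $2^kn^{O(1)}$ for pools of $n$ vertices. It is polynomial for $k=O(\log n)$, and this range is optimal under the nondeterministic exponential time hypothesis. For unrestricted $k$ the problem is $\Sigma_2^p$-complete. Even then, for transplant counts, we give a MIP of polynomial size with a provable guarantee: against $b$ failures, its plan secures at least $1/(1+\varepsilon)$ times what the best plan secures against $O(\varepsilon^{-2}\log k\log\log k)\,b$ failures.

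**Keywords:** Kidney exchange; Robust optimization; Integer programming; Computational complexity.

## 1 Introduction

A kidney exchange program (KEP) gathers patients whose willing donors are incompatible with them. It arranges transplants along cycles of such pairs, or along chains started by altruistic donors. A planned transplant may be cancelled because someone withdraws or a late test reveals an incompatibility. *Back-arcs recourse* then rematches the remaining members of the cycle or chain among themselves. The robust exchange problem asks for the plan that secures the most transplants when an adversary chooses up to $b$ failures.

Glorie et al. [12] reduced this problem to a single MIP for exchanges of at most $k=3$ members. Their Theorem 1 solves a linear relaxation of the adversary's problem greedily. Their Corollaries 1 and 2 show that the relaxation errs by less than one transplant, so that rounding up gives the robust optimum. The argument relies on a list of the possible exchanges on three vertices. Longer exchanges, however, are used in practice [20].

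In this paper $k$ is arbitrary and, as in [12], bounds both cycles and chains. With $n$ the size of the pool, we prove the following.

1. **The error of the greedy relaxation** (Theorem 1). For transplant counts its worst error is exactly $\gamma_k=\max_{1\le s\le k}(s-1)(k-s)/s$. The value $\gamma_3=1/2$ gives the rounding result of [12], and $\gamma_k\ge1$ for $k\ge4$.
2. **Exact formulations** (Theorem 2). For every $k$ and all nonnegative weights, the problem is one MIP, with no rounding. One version adds $O(nb)$ continuous variables to the cycle formulation. Another avoids listing the exchanges and has size $2^kn^{O(1)}$.
3. **Polynomial size for every $k$** (Theorem 3). For transplant counts, a MIP of size $n^{O(1)}$ loses only a factor $1+\varepsilon$ in value and a factor $O(\varepsilon^{-2}\log k\log\log k)$ in the number of failures.
4. **Lower bounds** (Theorem 4). With $k$ in the input, the problem is $\Sigma_2^p$-complete. Under the nondeterministic exponential time hypothesis, the exponential dependence on $k$ in item 2 is necessary. The relaxation in item 3 needs a factor $\Omega(\log k)$ in the number of failures. By a recent hardness result [19], no MIP built in polynomial time achieves constant factors unless NP = coNP.

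Section 2 reviews related work and Section 3 sets up the model. Section 4 develops the formulations, Section 5 states their limits, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Failure in kidney exchange: an overview

The deterministic problem is usually modeled with one variable per cycle or chain [1], or with variables indexed by position [10]. Back-arcs were used for recourse in [17], and their expected benefit was optimized in [16]. McElfresh et al. [18] gave robust formulations for long chains, without recourse.

After [12], Blom et al. [4] and Riascos-Álvarez et al. [20] developed iterative methods for robust models with recourse. The framework of [20] also applies to back-arcs recourse. These methods generate scenarios, with no polynomial bound on their number. To our knowledge, for $k\ge4$ no exact formulation of back-arcs recourse that avoids scenarios was known, nor any approximation guarantee. Completeness in the polynomial hierarchy has been proved for a different, strategic kidney exchange problem [23] and for recoverable robust problems [14].

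Several of our tools are borrowed. The greedy method on convex envelopes is classical for the multiple-choice knapsack problem [22]. Writing an adversary's dynamic program as linear constraints is done in [5, 13]. Trading budget against value is common in interdiction [7]; see [11] for interdiction of packing problems.

Lemma 3 is a vertex form of Seymour's region growing [21], which also underlies directed low-diameter decompositions [6]. Closing a path inside a component of small diameter, in order to bound its weight, is an idea from Bernstein et al. [3]. We combine these two ideas to round a fractional attack on a cycle packing.

## 3 The robust model with back-arcs recourse

### 3.1 Robust exchange model

Let $D=(V,A)$ be a loopless compatibility digraph on $n$ vertices. Here $V=P\cup N$, where $P$ contains the pairs and $N$ the altruistic donors, and no arc enters $N$. Each arc has a rational weight $w_a\ge0$. *Unit weights*, $w_a=1$ for all $a\in A$, count transplants. The integers $k$ and $b$ satisfy $2\le k\le n$ and $1\le b\le n$.

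Add a *return arc* of weight zero from every pair to every altruistic donor, and call the result $\bar D=(V,\bar A)$. A chain then becomes a cycle through its altruistic donor. An *exchange* is a cycle of $\bar D$ with at most $k$ vertices, at most one of them in $N$. Let $\mathcal C$ be the set of exchanges. An exchange $c$ has vertex set $V(c)$ and total weight $w_c$.

A *plan* is a vector $x\in\{0,1\}^{\mathcal C}$ that selects vertex-disjoint exchanges, and $c\in x$ means $x_c=1$. For a vector $y$ on $V$, we write $y(S)=\sum_{v\in S}y_v$ and $y(c)=y(V(c))$.

### 3.2 Back-arcs recourse

For $S\subseteq V(c)$, every cycle of $\bar D[S]$ is an exchange. Let $\nu(S)$ be the largest total weight of vertex-disjoint cycles in $\bar D[S]$. This is the value recovered from $c$ when $S$ survives. For $k\le3$ at most one exchange fits in $S$. For larger $k$ we allow several, following the verbal description of the policy in [12].

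Failure is *homogeneous*: at most $b$ vertices and arcs fail in total. Removing an end of an arc is at least as harmful as removing the arc, so we consider only vertex failures. The adversary's problem and the robust exchange problem are

$$
\mathcal A_b(x)=\min_{F\subseteq V,\ |F|\le b}\ \sum_{c\in x}\nu(V(c)\setminus F),
\qquad
Z_b^*=\max_x\mathcal A_b(x).
$$

We use the same definitions for any real budget.

**Lemma 1.** *For $S\subseteq V(c)$, the value $\nu(S)$ equals each of the following:*

*(a) the largest weight of a nonnegative circulation in $\bar D[S]$ with inflow at most one at each vertex;*

*(b) the minimum of $y(S)$ over all $y\ge0$ with $y(c')\ge w_{c'}$ for every cycle $c'$ of $\bar D[S]$.*

*Proof.* After splitting vertices, (a) is a network flow problem with integer capacities. It has an integral optimum, which is a family of disjoint cycles. Since circulations decompose into cycles, (a) is also the fractional cycle packing problem, whose dual is (b). ∎

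The *profile* of $c$ is

$$f_c(j)=\min\{\nu(V(c)\setminus F):|F|\le j\},\qquad j=0,\dots,k.$$

Planned exchanges are disjoint, so

$$
\mathcal A_b(x)=\min\Big\{\sum_{c\in x}f_c(j_c):\ \sum_{c\in x}j_c\le b,\ \ j_c\in\{0,\dots,k\}\Big\}.\tag{1}
$$

## 4 Solving the robust exchange problem

### 4.1 The greedy relaxation of the adversary's problem

Let $\bar f_c$ be the lower convex envelope of $f_c$ on $[0,k]$. Define $\mathcal A'_b(x)$ by replacing $f_c$ with $\bar f_c$ in (1) and allowing real $j_c\in[0,k]$. Put $Z'_b=\max_x\mathcal A'_b(x)$.

For $k=3$ and unit weights, the profiles begin with $(w_c,0)$, $(3,2,0)$ or $(2,1,0)$. The relaxation in [12] lets the adversary take convex combinations of these outcomes, so it coincides with $\mathcal A'_b$.

The *greedy strategy* splits each $\bar f_c$ into maximal linear pieces and spends the budget on the pieces in order of decreasing steepness. By convexity, this solves $\mathcal A'_b(x)$.

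**Theorem 1.** *Assume unit weights, and let*

$$\gamma_k=\max_{s\in\{1,\dots,k\}}\frac{(s-1)(k-s)}{s}.$$

*For every plan $x$, the greedy strategy gives a feasible solution of (1) of value at most $\mathcal A'_b(x)+\gamma_k$. Hence $Z'_b\le Z_b^*\le Z'_b+\gamma_k$. For every $k$, some instance has $Z_b^*=Z'_b+\gamma_k$.*

*Proof.* We first show that

$$f_c(j+1)\le\max\{f_c(j)-1,0\}\qquad(0\le j<k).\tag{2}$$

Let a surviving set $S$ attain $f_c(j)>0$, and take an optimal $y$ in Lemma 1(b). Some $v\in S$ has $y_v>0$. Restricting $y$ gives $\nu(S\setminus\{v\})<\nu(S)$, and (2) follows by integrality.

The greedy values $j_c$ are integers, because $b$ and all breakpoints are integers. All but at most one of them lie at endpoints of pieces, where $f_c=\bar f_c$. Suppose the remaining one is $j=j_0+i$, inside a piece $[j_0,j_0+s]$, with $1\le i\le s-1$.

Put $a=f_c(j_0)\le k$. Then $\bar f_c(j)\ge a(1-i/s)$. If $f_c(j)=0$ there is no error. Otherwise (2) gives $f_c(j)\le a-i$, so

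$$f_c(j)-\bar f_c(j)\le\frac{i(a-s)}s\le\frac{(s-1)(k-s)}s\le\gamma_k.$$

It remains to attain the bound. As $\gamma_2=0$, assume $k\ge3$ and let $s\in\{2,\dots,k-1\}$ attain $\gamma_k$. Take $k$ pairs. Of these, $s$ are *hubs*, joined in both directions to every other vertex. The other $k-s$ induce a transitive tournament. Set $b=s-1$.

Any set of at least two vertices that includes a hub is spanned by a cycle: visit its non-hubs in order, then its hubs. Thus a Hamiltonian cycle secures $k-s+1$ transplants, and no plan secures more.

On the other hand, every cycle contains a hub. Given a plan, let $n_c$ be the number of hubs of $c$, so that $f_c(n_c)=0$. The choice $j_c=(1-1/s)n_c$ respects the budget and gives $\bar f_c(j_c)\le w_c/s$. Hence $Z'_b\le k/s$, and $Z_b^*-Z'_b\ge k-s+1-k/s=\gamma_k$. ∎

**Corollary 1.** *For unit weights, $Z_b^*=\lceil Z'_b\rceil$ holds on all instances if and only if $k\le3$.*

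*Proof.* We have $\gamma_2=0$ and $\gamma_3=1/2$, while $\gamma_k\ge(k-2)/2\ge1$ for $k\ge4$. ∎

**Example 1.** The relaxation can also select a poor plan. In the instance above take $k=s^2$, and plan $s$ cycles of length $s$, each with one hub. Both the relaxed and the true value are $\sqrt k$, so this plan attains $Z'_b$. The robust optimum is $k-\sqrt k+1$.

### 4.2 Exact MIPs for the robust exchange problem

To obtain exact formulations, we keep the adversary's choices integral and use the following standard observation.

**Lemma 2.** *Let $g_1,\dots,g_n$ be real functions on $\{0,\dots,k\}$. The maximum of $\pi_{n,b}$ subject to $\pi_{0,t}=0$ for $0\le t\le b$ and*

$$\pi_{i,t}\le\pi_{i-1,t-j}+g_i(j)\qquad(1\le i\le n,\ \ 0\le t\le b,\ \ 0\le j\le\min\{t,k\})\tag{3}$$

*equals the minimum of $\sum_i g_i(j_i)$ subject to $\sum_i j_i\le b$.*

*Proof.* Let $\pi^*_{i,t}$ be the corresponding minimum for $g_1,\dots,g_i$ and budget $t$. Then $\pi^*$ is feasible, and induction on $i$ shows that every feasible $\pi$ satisfies $\pi\le\pi^*$. ∎

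**First formulation.** Number the vertices from $1$ to $n$, and let $\mathcal C_i$ contain the exchanges whose smallest vertex is $i$. The program $MIP_{\rm Cycle}$ maximizes $\pi_{n,b}$ over plans $x$, subject to the constraints of Lemma 2 with

$$g_i(j)=\sum_{c\in\mathcal C_i}f_c(j)\,x_c.$$

**Second formulation.** There may be $n^{\Theta(k)}$ exchanges. To avoid listing them, we use $n$ *slots* with $k$ positions each. The binary variable $z_{ipv}$ places vertex $v$ at position $p$ of slot $i$. With $z_{i,k+1,v}=0$, impose for all indices

$$\sum_v z_{ipv}\le1,\qquad\sum_{i,p}z_{ipv}\le1,\tag{4}$$

$$z_{i,p+1,v}\le\sum_{v':(v',v)\in A}z_{ipv'},\tag{5}$$

$$z_{ipv}\le\sum_{v'}z_{i,p+1,v'}+\sum_{v':(v,v')\in\bar A}z_{i1v'}.\tag{6}$$

By (4) and (5), the slots hold disjoint, possibly empty paths of $D$ that start at position 1. An altruistic donor can occur only at that position. By (6), an arc of $\bar D$ closes each nonempty path. Thus (4)–(6) describe exactly the plans.

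For every slot $i$ and every set $Q\subseteq\{1,\dots,k\}$ of at most $b$ failed positions, introduce a nonnegative circulation $\phi^{iQ}$ on $\bar D$. The program $MIP_{\rm Slot}$ maximizes $\pi_{n,b}$ subject to (4)–(6), $\pi_{0,t}=0$, and

$$\sum_{a\text{ entering }v}\phi^{iQ}_a\le\sum_{p\notin Q}z_{ipv}\qquad\forall\,i,Q,v,\tag{7}$$

$$\pi_{i,t}\le\pi_{i-1,t-|Q|}+\sum_a w_a\phi^{iQ}_a\qquad\forall\,i,Q,\ \ |Q|\le t\le b.\tag{8}$$

**Theorem 2.** *For every $k$, every $b$ and all nonnegative weights, both programs have optimal value $Z_b^*$, and their optimal solutions encode optimal robust plans. Moreover:*

1. *$MIP_{\rm Cycle}$ adds $O(nb)$ continuous variables and $O(nbk)$ constraints to the cycle formulation.*
2. *$MIP_{\rm Slot}$ can be built in time $\sum_{j\le b}\binom kj\cdot n^{O(1)}\le2^kn^{O(1)}$, times the encoding length of the weights. This is polynomial if $k=O(\log n)$ or if $b$ is fixed.*

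*Proof.* Fix a plan $x$. It contains at most one member of each $\mathcal C_i$, so $g_i$ is that member's profile or zero. By Lemma 2 and (1), the best value of $MIP_{\rm Cycle}$ for this plan is $\mathcal A_b(x)$.

Now fix a vector $z$ encoding $x$. The circulations are constrained independently, and increasing their weights only relaxes (8). By Lemma 1(a), the largest weight of $\phi^{iQ}$ is $\nu(S)$, where $S$ is the set of vertices of slot $i$ at positions outside $Q$. The minimum of these values over $|Q|=j$ is $f_c(j)$ if the slot holds $c$, and zero if it is empty. Hence (8) reduces to (3), and the best value is again $\mathcal A_b(x)$.

The size bounds follow by counting. ∎

The first formulation uses only the profiles. It therefore remains exact for any recourse rule that acts separately on each planned exchange and never gains from a failure, with the profiles computed for that rule. This covers different bounds for cycles and chains, and the rule that recovers only one embedded exchange.

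### 4.3 A MIP of polynomial size for long exchanges

For large $k$ the profiles themselves are hard to compute, so we relax the attack at the level of vertices. Let $\mathcal C(x)$ be the set of exchanges whose vertices lie within a single exchange of $x$. Define

$$
\mathcal A''_b(x)=\min\big\{y(V):\ y(c)+w_c\,u(c)\ge w_c\ \ \forall c\in\mathcal C(x),\ \ u(V)\le b,\ \ y,u\ge0\big\}.\tag{9}
$$

Here $u$ is a fractional attack, and $y$ bounds what can be recovered after it. Put $Z''_b=\max_x\mathcal A''_b(x)$.

**Theorem 3.** *Let $h(t)=\max\{1,\ln t\cdot\ln\log_2t\}$ for $t\ge2$. For $0<\varepsilon\le1$, put*

$$\alpha=\frac{120}{\varepsilon^2}\,h\Big(\min\Big\{k,\frac{120\,b}{\varepsilon^2}\Big\}\Big).$$

1. *For all nonnegative weights and every plan $x$,*
$$\frac{\mathcal A_{\alpha b}(x)}{1+\varepsilon}\le\mathcal A''_b(x)\le\mathcal A_b(x).$$
2. *For unit weights, $Z''_b$ is the value of a MIP that can be built in time $n^{O(1)}$ and does not depend on $\varepsilon$. The plan $\hat x$ in any optimal solution satisfies*
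$$\mathcal A_b(\hat x)\ge Z''_b\ge\frac{Z^*_{\alpha b}}{1+\varepsilon}.$$

Thus $\alpha=O(\varepsilon^{-2}\log k\log\log k)$. For fixed $b$ and $\varepsilon$, the factor $\alpha$ is bounded independently of $k$ and $n$.

*Proof.* Given an attack $F$, let $u$ be its indicator vector, and take $y$ from Lemma 1(b) on each set $V(c)\setminus F$ with $c\in x$. This is feasible in (9), which proves the upper bound in part 1. The lower bound is proved in Appendix 7.2.

For part 2, the dual of (9) is

$$
\max\Big\{\sum_{c\in\mathcal C(x)}w_c\mu_c-b\lambda:\ \ \sum_{c\ni v}\mu_c\le1,\ \ \sum_{c\ni v}w_c\mu_c\le\lambda\ \ \forall v,\ \ \mu,\lambda\ge0\Big\}.\tag{10}
$$

We express it by flows. For $r\in V$ and $2\le q\le k$, form a layered network with source $(0,r)$, sink $(q,r)$, and nodes $(p,v)$ for $0<p<q$ and $v\in V$. Join $(p-1,v)$ to $(p,v')$ whenever both nodes exist and $(v,v')\in A$. Also join $(q-1,v)$ to the sink if $(v,r)$ is a return arc.

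A source–sink path is a closed walk of $\bar D$. Its weight is $\omega_{rq}=q$ if $r\in P$, and $\omega_{rq}=q-1$ if $r\in N$. Every exchange occurs as such a path.

For each slot $i$, let $\psi^{irq}$ be a nonnegative source–sink flow in this network. Write $|\psi^{irq}|$ for its value and $\psi^{irq}(v)$ for the total flow entering the copies of $v$. Consider

$$
\begin{aligned}
\max\quad&\sum_{i,r,q}\omega_{rq}|\psi^{irq}|-b\lambda\\
\text{s.t.}\quad&\sum_{r,q}\psi^{irq}(v)\le\sum_p z_{ipv}&&\forall\,i,v,\\
&\sum_{i,r,q}\omega_{rq}\,\psi^{irq}(v)\le\lambda&&\forall\,v,
\end{aligned}
$$

together with (4)–(6). This MIP has polynomial size.

Fix $z$, encoding a plan $x$. A solution of (10) gives flows with the same objective value. Conversely, decompose the flows into paths. Each path is a closed walk within one planned exchange. Decompose that walk into cycles, and give each cycle the flow of the walk.

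This preserves the objective and the total flow through each vertex. The weighted flow through a vertex does not increase, since a cycle weighs no more than the walk containing it. We obtain a solution of (10) of the same value.

The best value for $z$ is therefore $\mathcal A''_b(x)$. The guarantee follows by applying part 1 to $\hat x$ and to a plan that is optimal for budget $\alpha b$. ∎

## 5 Limits of mixed integer formulations

In this section a MIP is a rational maximization problem with a finite optimum. It is *sign-preserving* if its value is positive exactly when $Z_b^*>0$. Exact formulations are sign-preserving, and so are formulations that become exact after rounding up.

The *nondeterministic exponential time hypothesis* (NETH), see [8], states that for some $\delta_0>0$ the unsatisfiability of 3-CNF formulas with $m$ variables cannot be decided in nondeterministic time $O(2^{\delta_0m})$.

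Part 3 below relies on the following result of the preprint [19], known earlier under the Unique Games Conjecture (see [25]): *approximating the minimum feedback vertex set of an unweighted digraph within any fixed constant factor is NP-hard.* Nothing else in this paper depends on it.

**Theorem 4.** *Let $k$ and $b$ be part of the input. The following hold even for unit weights and $N=\emptyset$.*

1. *Deciding whether $Z_b^*>0$ is $\Sigma_2^p$-complete.*
2. *Assume NETH. For some $\delta>0$, no algorithm builds a sign-preserving MIP in time $2^{\delta k}n^{O(1)}$. No polynomial-time algorithm does so for all instances with $k=\kappa(n)$, if $\kappa(n)\le n$ is computable in polynomial time and $\kappa(n)/\log n\to\infty$.*
3. *Unless NP = coNP, there are no constants $\alpha\ge1$ and $\rho>0$ for which a polynomial-time algorithm always builds a MIP with value between $\rho Z^*_{\alpha b}$ and $Z_b^*$.*
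4. *For infinitely many $k$, some instance has $Z''_b=0$ and $Z^*_{\alpha b}>0$ with $\alpha=\Omega(\log k)$.*

The proof is in Appendix 7.3. Part 1 also limits scenario generation: unless the polynomial hierarchy collapses, no polynomial-time procedure solves the problem exactly, even if it may call a MIP solver at no cost.

## 6 Conclusions

The rounding argument of [12] stops at $k=3$, but back-arcs recourse has an exact formulation of polynomial size up to $k=O(\log n)$. Under NETH this range cannot be extended. Beyond it, for transplant counts, a polynomial-size MIP remains available with nearly logarithmic loss in the number of failures.

Our results are theoretical, and we have not tested the formulations computationally. The two slot formulations use the common bound on cycles and chains. They do not cover long chains whose recourse may use only short cycles. For fixed $\varepsilon$, a factor $\log\log k$ separates Theorem 3 from Theorem 4(4), and we do not know the best dependence on $\varepsilon$.

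## 7 Appendix

### 7.1 A decomposition lemma

The following is a version of Seymour's argument [21], proved here in the form we need. The length of a path is the sum of the lengths of all its vertices.

**Lemma 3.** *Let $H$ be a digraph with nonnegative vertex lengths $\ell_v$ of total $T$. There is a set $F$ such that, for all $s,t$ in the same strong component of $H-F$, possibly $s=t$, the digraph $H-F$ has an $s$–$t$ path of length at most 4. One can take $F=\emptyset$ if $T\le4$, and $|F|\le T\ln T\,\ln\log_2T$ otherwise.*

*Proof.* Assume $T>4$ and put $L=\ln\log_2T$. Let $\Phi(\xi)=L\xi\ln\xi$ for $\xi\ge1$, and $\Phi(\xi)=0$ for $0\le\xi\le1$. We show, by induction on the number of vertices, that each induced subdigraph $G$ of total length $T_G$ has a suitable set of size at most $\Phi(T_G)$.

If the empty set is not suitable, some $s,t$ in one strong component of $G$ have no $s$–$t$ path of length at most 4. In particular $T_G>4$.

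Let $d^+(v)$ be the least length of an $s$–$v$ path in $G$, and $d^-(v)$ the least length of a $v$–$t$ path, in both cases not counting $v$. Define

$$I_v^\pm=[d^\pm(v),\,d^\pm(v)+\ell_v),\qquad W^\pm(r)=\sum_v\big|I_v^\pm\cap[0,r)\big|,$$

where an interval is empty if the distance is infinite.

Since $d^+(v)+\ell_v+d^-(v)>4$, each vertex contributes at most $\ell_v$ to $W^+(2)+W^-(2)$. Reversing all arcs if necessary, we may assume $W^+(2)\le T_G/2$. We now drop the superscript.

For $r\in[0,2]$, partition the vertices into

$$B_r=\{v:d(v)+\ell_v\le r\},\qquad S_r=\{v:r\in I_v\},\qquad R_r=\{v:d(v)>r\}.$$

No arc goes from $B_r$ to $R_r$. The intervals of the vertices on a shortest $s$–$t$ path cover $[0,4]$, so $S_r\neq\emptyset$ and $W(1)\ge1$. The function $W$ is continuous and piecewise linear, with right derivative $|S_r|$. Therefore

$$
\int_1^2\frac{|S_r|\,dr}{W(r)\ln(T_G/W(r))}
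=\ln\ln\frac{T_G}{W(1)}-\ln\ln\frac{T_G}{W(2)}
\le\ln\log_2T_G\le L.
$$

Choose $r\in[1,2]$ at which the integrand is at most $L$, and put $W=W(r)\ge1$. We have $\ell(B_r)\le W$ and $\ell(R_r)\le T_G-W$.

Delete $S_r$, and apply the induction hypothesis to $G[B_r]$ and $G[R_r]$. Every remaining strong component lies on one side, so it has the required property. The number of deleted vertices is at most

$$LW\ln(T_G/W)+LW\ln W+L(T_G-W)\ln T_G=\Phi(T_G).\qquad∎$$

### 7.2 Proof of the lower bound in Theorem 3

Let $(y,u)$ be optimal in (9), and fix any $Y>y(V)$. Put

$$\eta=\varepsilon/5,\qquad\lambda=\eta Y/b,\qquad\Delta=\eta\lambda,\qquad\ell=y+\lambda u.$$

Then $\ell(V)\le(1+\eta)Y$. Moreover,

$$\ell(c)\ge\min\{w_c,\lambda\}\qquad\forall c\in\mathcal C(x).\tag{11}$$

This is clear if $u(c)\ge1$. Otherwise (9) gives $\ell(c)\ge(1-u(c))w_c+u(c)\lambda$.

**The attack.** For each $c\in x$, give the vertices of $\bar D[V(c)]$ the lengths $4\ell_v/\Delta$, and let $T_c$ be their total. Then

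$$\sum_{c\in x}T_c\le\frac{4(1+\eta)b}{\eta^2}\le\frac{120\,b}{\varepsilon^2}.$$

If $T_c\ge k$, let $F_c=V(c)$. Otherwise take $F_c$ from Lemma 3. In both cases $|F_c|\le T_c\,h(\min\{k,120b/\varepsilon^2\})$. Hence $F=\bigcup_cF_c$ has at most $\alpha b$ vertices.

Within each strong component of $\bar D[V(c)]-F_c$, any vertex can be reached from any other by a path of $\ell$-length at most $\Delta$. Also, each surviving vertex $v$ of $c$ has $\ell_v\le\Delta$.

**The surviving cycles.** We claim that every $c'\in\mathcal C(x)$ disjoint from $F$ satisfies

$$w_{c'}\le\frac{\ell(c')}{1-2\eta}.\tag{12}$$

If $\ell(c')<\lambda$, this follows from (11). Assume therefore that $\ell(c')\ge\lambda$.

From now on, give each arc the length $\ell$ of its head, and measure walks by their arcs. This leaves the lengths of cycles unchanged and does not increase the lengths of paths.

Let $R$ be a subpath of $c'$ with $\ell(R)<\lambda-\Delta$. Close it by a surviving path of length at most $\Delta$. The resulting closed walk has length less than $\lambda$, so it decomposes into cycles of $\mathcal C(x)$ of length less than $\lambda$. By (11), each of them has weight at most its length. Since weights are nonnegative,

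$$w(R)\le\ell(R)+\Delta.\tag{13}$$

Now cut $c'$ greedily into consecutive maximal subpaths of length less than $\lambda-\Delta$. This is possible because each arc has length at most $\Delta<\lambda-\Delta$. Every piece except the last has length at least $\lambda-2\Delta$. The number of pieces is thus at most

$$1+\frac{\ell(c')}{\lambda-2\Delta}\le\frac{2\ell(c')}{\lambda-2\Delta}.$$

Summing (13) over the pieces gives

$$w_{c'}\le\ell(c')\Big(1+\frac{2\Delta}{\lambda-2\Delta}\Big),$$

which is (12).

**The recourse value.** A recourse solution consists of disjoint surviving cycles. By (12),

$$\mathcal A_{\alpha b}(x)\le\frac{\ell(V)}{1-2\eta}\le\frac{1+\eta}{1-2\eta}\,Y\le(1+\varepsilon)Y.$$

Letting $Y$ decrease to $\mathcal A''_b(x)$ completes the proof. ∎

### 7.3 Proof of Theorem 4

Let $\tau(H)$ be the least number of vertices meeting all cycles of a digraph $H$. For unit weights and $N=\emptyset$,

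$$\mathcal A_b(x)>0\iff\sum_{c\in x}\tau(D[V(c)])>b.\tag{14}$$

The sum is at most $\tau(D)$. Hence, if $D$ is Hamiltonian and $k=n$, then $Z_b^*>0$ exactly when $\tau(D)>b$.

We also use that a MIP has an optimal solution of polynomial encoding length [9, Section 4.8]. Positivity of its value can therefore be certified in time polynomial in its size.

**Part 1.** Membership in $\Sigma_2^p$ follows from Lemma 1(a): there must exist a plan such that every attack leaves a positive value, and that value is computable in polynomial time.

For hardness, associate a digraph $D_G$ with a graph $G$ on $\{1,\dots,n\}$. It has the arcs $(i,j)$ for all $i<j$, and also $(j,i)$ when $ij$ is an edge. A set is acyclic in $D_G$ exactly when it is independent in $G$. Thus $\tau(D_G[S])=|S|-\iota(G[S])$, where $\iota$ denotes the independence number.

If $G[S]$ is connected and $|S|\ge2$, then $D_G[S]$ is strong and any two of its vertices are joined by an arc. Such a digraph is Hamiltonian by Camion's theorem for semicomplete digraphs [2]. Consequently,

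$$\max_x\sum_{c\in x}\tau(D_G[V(c)])=n-\min_\Pi\sum_{S\in\Pi}\iota(G[S]),\tag{15}$$

where $\Pi$ ranges over the partitions of the vertices into parts of size at most $k$. Indeed, a plan gives a partition by adding singletons. A partition gives a plan by splitting its parts into connected components of $G$, which preserves the sum.

Let $\varphi$ be a 3-CNF formula with distinguished variables $X_1,\dots,X_q$. It is $\Sigma_2^p$-complete to decide whether some assignment $\sigma$ of these variables has no satisfying extension [24, 26].

Build the usual graph $G_0$. Each variable of $\varphi$ gives two adjacent literal vertices. Each clause gives a clique with one vertex per occurrence of a literal. Each occurrence is adjacent to the vertex of the opposite literal.

Let $M$ be the number of variables plus the number of clauses. Let $U_\sigma$ consist of the $q$ literal vertices made false by $\sigma$. Then $\iota(G_0-U_\sigma)\le M$, with equality exactly when $\sigma$ has a satisfying extension.

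Set $k=|V(G_0)|$. Form $G$ by adding, for each $i\le q$, a clique $K_i$ of $k-1$ new vertices, all adjacent to both literal vertices of $X_i$. We claim that

$$\min_\Pi\sum_{S\in\Pi}\iota(G[S])=q+\min_\sigma\iota(G_0-U_\sigma).\tag{16}$$

For "$\le$", use the part $V(G_0)\setminus U_\sigma$ and the $q$ cliques obtained by adding to each $K_i$ the false literal of $X_i$.

For "$\ge$", fix $\Pi$. If $K_i$ lies within one part, that part contains at most one literal vertex of $X_i$. Choose $\sigma$ so that every such literal is false. Start with a maximum independent set $J$ of $G_0-U_\sigma$, and modify it for each $i$ as follows.

- If $K_i$ lies within one part, add one vertex of $K_i$.
- Otherwise, remove the literal vertex of $X_i$ from $J$, if there is one, and add two vertices of $K_i$ from different parts.

Each step increases $|J|$ by at least one. The final set meets every part in an independent set, which proves (16).

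Put $n=|V(G)|$ and $b=n-q-M$, which is positive. By (14)–(16), the instance $D_G$ has $Z_b^*>0$ exactly when some $\sigma$ has no satisfying extension.

**Part 2.** With $q=0$, the reduction gives an instance in which $k=n$ is linear in the number of variables and clauses, and $Z_b^*>0$ exactly when $\varphi$ is unsatisfiable.

Let $\varphi$ have $m$ variables. By the sparsification lemma [15], $\varphi$ is equivalent to a disjunction of at most $2^{\delta_0m/3}$ formulas in 3-CNF with $O(m)$ clauses each. These can be computed in time $2^{\delta_0m/3}m^{O(1)}$. Their instances have $k\le Cm$, where $C$ depends only on $\delta_0$.

Suppose sign-preserving MIPs could be built in time $2^{\delta k}n^{O(1)}$. Guessing a positive solution of each would certify unsatisfiability in time $2^{(\delta_0/3+O(\delta C))m}m^{O(1)}$. For small $\delta$ this contradicts NETH.

For the second assertion, add isolated vertices to each digraph until $\kappa(n)$ is at least its original number of vertices. This requires only $n=2^{o(m)}$ and leaves $Z_b^*$ unchanged. The same argument applies.

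**A construction for parts 3 and 4.** Let $H$ be a loopless digraph on $\{1,\dots,m\}$. Replace each vertex $i$ by a directed path $\Gamma_i$ on $m$ vertices. For each arc $(i,j)$, include all arcs from $\Gamma_i$ to $\Gamma_j$. Join the end of $\Gamma_i$ to the start of $\Gamma_{i+1}$ through a new *connector* vertex, with indices modulo $m$.

The resulting digraph $\hat H$ is Hamiltonian. Take $k=n=m^2+m$. We have

$$m\,\tau(H)\le\tau(\hat H)\le m\,\tau(H)+m.\tag{17}$$

The lower bound holds because $\hat H$ contains $m$ disjoint copies of $H$. For the upper bound, delete the connectors and the paths of a minimum feedback vertex set of $H$. This suffices because a cycle avoiding the connectors projects onto a closed walk of $H$ with at least one arc.

**Part 3.** Suppose the algorithm exists, and apply it to $\hat H$ with $b=mt$ for an integer $t\ge1$. By (17), a positive MIP value implies $\tau(H)\ge t$. Conversely, $\tau(H)>\alpha t$ implies a positive MIP value.

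Assume that $H$ has a cycle, since otherwise there is nothing to approximate. A nondeterministic machine guesses a feedback vertex set $F$ of $H$, and accepts at once if $|F|\le2\alpha$. Otherwise it sets $t=\lfloor|F|/(2\alpha)\rfloor$, and accepts if it can guess a positive solution of the MIP.

Every accepted set satisfies $|F|\le4\alpha\,\tau(H)$, and a minimum feedback vertex set is accepted on some branch. Running the NP-hardness reduction of [19] with these certified approximations decides both satisfiability and unsatisfiability in nondeterministic polynomial time. Hence NP = coNP.

**Part 4.** We use the classical logarithmic gap for fractional feedback vertex sets (see [21]), and include a short construction. Let $m$ be a large multiple of 4, and include each arc in $H$ independently with probability $20/m$.

If $\tau(H)\le m/2$, a topological order of an acyclic set gives two disjoint sets of $m/4$ vertices with no arc from the second to the first. The probability of this is at most $3^me^{-5m/4}=o(1)$.

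Let $g=\lfloor\frac12\log_{20}m\rfloor$. The expected number of cycles with at most $g$ vertices is at most $2\sqrt m$. Hence some $H$ has $\tau(H)>m/2$ and at most $4\sqrt m$ such cycles.

Give value 1 to one vertex of each of these cycles, and value $1/g$ to all other vertices. Every cycle of $H$ then has value at least 1, and the total is $O(m/\log m)$. Copy these values to the paths of $\hat H$, and give value 1 to the connectors. The resulting vector $u$ has $u(c)\ge1$ for every cycle $c$ of $\hat H$.

Take $b=\lceil u(V)\rceil=O(m^2/\log m)$. The pair $(0,u)$ is feasible in (9) for every plan, so $Z''_b=0$. By (17), $\tau(\hat H)>m^2/2$. Thus $Z^*_{\alpha b}>0$ for $\alpha=m^2/(2b)=\Omega(\log k)$. ∎
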